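# A RACE BETWEEN CHANNELS SETS THE SAMPLE THRESHOLD FOR LEARNING MODULAR ADDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can represent its target, see enough data to learn it, and still never learn it. We locate this failure exactly in the holomorphic network with activation $z^k$ and learned phase embeddings. Train it by gradient flow from random phases on $N=p^{\nu+o(1)}$ random entries of the addition table modulo $p$, with $1<\nu<2$. The outcome changes at
$$\nu_k=1+\frac{2(k-1)}{k^2}.$$
Above $\nu_k$ the flow converges to an exact solution. Its population loss drops at a time of order $N\log p$, whose limit law we determine, so a smaller sample generalises sooner. Below $\nu_k$ the population loss stays at that of the zero predictor forever, although the empirical Gram matrix stays close to the identity. The exponent comes from a race. Sampling noise amplifies every monomial of the output, and it amplifies fastest the two that depend on a single operand. If they saturate first, they pin the embeddings permanently. With these two monomials deleted, the same flow succeeds for every $\nu\in(1,2)$.

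## 1 Introduction

Sampling noise has two effects on a network that sits on its initial plateau. It supplies a gradient where the population loss supplies almost none, and it can draw the features towards accidents of the sample. The first effect shortens the plateau and the second can make it permanent. We study a model in which both can be computed.

The model is the two-layer network with activation $z^k$ (Kam et al., 2026; Anonymous, 2027). With phase embeddings, its output is a combination of $k+1$ *channels* $e^{i(l\theta_a+(k-l)\psi_b)}$. Each interior channel $1\le l\le k-1$ can represent modular addition alone. Anonymous (2027, Appendix D) reduces the population flow to a Kuramoto system. Under a decoupling hypothesis this gives an acquisition time of order $p^2$, with the central channel favoured. The *end channels* $l=0,k$ have zero population overlap with the target and drop out of that analysis.

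**The sampling problem.** We ask what the end channels do when the table is sampled. They turn out to set the sample complexity. On a sample, channel $l$ first grows exponentially at rate $(l^2+(k-l)^2)/N$. This rate is largest at the two ends. Learning succeeds exactly when an interior channel starts to synchronise before they saturate.

**Contributions.**

- **Acquisition above the threshold.** For $\nu>\nu_k$ the flow recovers the whole table. We find the acquisition time to within $o(N)$ and read the winning channel off the initialisation. It is $1$ or $k-1$ (Theorem 2).
- **Permanent failure below it.** For $\nu<\nu_k$ the flow is trapped for all time, and we compute its limiting losses (Theorem 4).
- **The cause.** Removing the end channels lowers the threshold exponent to $1$ (Corollary 3).

The results concern the exact empirical squared loss and need no decoupling hypothesis.

## 2 Setup

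Fix $k\ge2$ and write $l'=k-l$. Let $p\to\infty$ through primes and let $\omega=e^{2\pi i/p}$.

**Task and sample.** The target is $T_{ab}=u_au'_b$, with $u_a=\omega^{m_1a}$, $u'_b=\omega^{m_2b}$ and $m_1,m_2\not\equiv0$. Each pair enters the training set independently with probability $\rho$, and $S$ is the resulting $0/1$ matrix. Put
$$N=\rho p^2=p^{\nu+o(1)},\qquad D=N/p,\qquad\sigma=D^{-1/2},\qquad 1<\nu<2.$$

**The phase-only flow.** The output and losses are
$$\hat y_{ab}=\sigma\sum_{l=0}^kc_l\,e^{i(l\theta_a+l'\psi_b)},\qquad L_S=\frac1N\sum_{a,b}S_{ab}|\hat y_{ab}-T_{ab}|^2,\qquad L_G=\frac1{p^2}\sum_{a,b}|\hat y_{ab}-T_{ab}|^2.$$
At each instant $c$ minimises $L_S$. The phases $\Theta=(\theta,\psi)$ start independent and uniform, and follow $d\Theta/dt=-\nabla L_S$. This is Assumption D.1 of Anonymous (2027) with the training loss in place of the population loss. Dots denote derivatives in $\tau=t/N$.

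**Order parameters.** Products of vectors are entrywise, $\langle f\rangle=p^{-1}\sum_af_a$, and $\|f\|^2=\langle|f|^2\rangle$. Let $X_{ab}=\sigma(S_{ab}-\rho)$ and $P=S/D$, so that $Pf=\langle f\rangle+\sigma Xf$. Define
$$\alpha_l=ue^{-il\theta},\quad\beta_l=u'e^{-il'\psi},\quad A_l=\langle\alpha_l\rangle,\quad B_l=\langle\beta_l\rangle,$$
$$g_l=\alpha_lX\beta_l,\quad g'_l=\beta_lX^{\top}\alpha_l,\quad w_l=\langle g_l\rangle,\quad z_l=w_l+\sqrt D\,A_lB_l.$$
Thus $\sigma z_l$ is the empirical overlap of channel $l$ with the target, and $\sigma w_l$ is its sampling error. Note that $A_0=B_k=0$.

## 3 The Sampled Flow and Its Growth Rates

**Proposition 1.** *The coefficients solve $Mc=z$, where $M_{jl}=\langle e^{i(l-j)\theta}Pe^{-i(l-j)\psi}\rangle$. While $M$ is invertible,*
$$\dot\theta=\sum_l2l\,\Im(\bar c_lg_l)+\sum_{0<l<k}2l\sqrt D\,\Im(\bar c_lB_l\alpha_l)+\sum_{l>j}2(l-j)\,\Im\big(c_l\bar c_je^{i(l-j)\theta}Pe^{-i(l-j)\psi}\big),\tag{1}$$
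*and symmetrically for $\psi$.*

*Proof.* The first claim is the normal equation. By the envelope theorem, $\dot\theta_a=2\sum_bS_{ab}\Re[\overline{(T_{ab}-\hat y_{ab})}\,\partial_{\theta_a}\hat y_{ab}]$. Expand and substitute $\sigma Sf=Xf+\sqrt D\langle f\rangle$. □

We call the three sums the *noise*, *signal* and *Gram* forces. Near initialisation they give
$$\dot z_l\approx\lambda_lz_l,\qquad\dot A_l\approx l^2\sqrt D\,z_l\bar B_l,\qquad\lambda_l=l^2+l'^2.$$
The end channels have rate $k^2$. The fastest interior rate is $\lambda=(k-1)^2+1$.

Every $z_l$ starts at order $p^{-1/2}$. An end channel saturates at order $1$, after growing by a factor $\sqrt p$. An interior channel starts to move its coherences at order $\sigma$, after growing by $p/\sqrt N$. The interior channel arrives first when $\lambda^{-1}\log(p/\sqrt N)<k^{-2}\log\sqrt p$, which is the condition $\nu>\nu_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 |
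|---|---|---|---|---|---|
| $\lambda$ | 2 | 5 | 10 | 17 | 26 |
| $\nu_k$ | 3/2 | 13/9 | 11/8 | 33/25 | 23/18 |

This calculation only suggests the threshold. The next section shows that the outcome of the race is final.

## 4 The Two Principal Theorems

### 4.1 Acquisition above the threshold

Let $\ell\in\{1,k-1\}$ maximise $|z_\ell(0)|$. Put $\zeta=\sqrt p\,|z_\ell(0)|$, $\Lambda=\log(p/\sqrt N)$, and
$$t_*=\frac N\lambda\Big[\Lambda+\log\Lambda+\log\frac{\lambda}{(k-1)\zeta}\Big].$$

**Theorem 2.** *Let $\nu_k<\nu<2$ and $\varepsilon>0$. With probability tending to one:*

- *(i) $L_G\ge1-\varepsilon$ for all $t\le t_*-\varepsilon N$;*
- *(ii) $L_G\le\varepsilon$ and $|A_\ell B_\ell|\ge1-\varepsilon$ for all $t\ge t_*+\varepsilon N$;*
- *(iii) $\hat y_{ab}\to T_{ab}$ for every pair $(a,b)$ as $t\to\infty$.*

*Moreover $\zeta^2$ converges in law to the maximum of two independent standard exponentials, or to a single one when $k=2$.*

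*Proof sketch.* An expansion in the initial data reduces (1) to a closed system for $(z_l,A_l,B_l)$. In that system channel $\ell$ blows up at $t_*$ and the others remain small. A Möbius comparison carries the flow to synchronisation, and a local argument gives exact recovery. The full proof is in Appendix A.3. □

**Corollary 3.** *If the channels $l=0,k$ are deleted from the output, Theorem 2 holds for every $1<\nu<2$.*

*Proof.* Appendix A.3 uses $\nu>\nu_k$ only to bound the end channels. □

### 4.2 The trap below the threshold

**Theorem 4.** *Let $1<\nu<\nu_k$. With probability tending to one, $M=I+o(1)$ and $L_G\ge1-o(p/N)$ uniformly over all $t\ge0$, and*
$$\lim_{t\to\infty}L_S=1-\Big(\frac\pi2+o(1)\Big)\frac pN,\qquad\lim_{t\to\infty}L_G=1+\Big(\frac\pi2+o(1)\Big)\frac pN.$$

*Proof sketch.* Channel $k$ aligns $e^{ik\theta_a}$ with the sum of the labels observed in row $a$. This leaves $k$ possible wells for $\theta_a$, and the choice is almost uniformly random, so the interior channels stay incoherent. Near these wells, a perturbation of channel $l$ feeds back on itself with gain $\lambda_l/k^2<1$. The remaining work is to control weakly pinned phases and phases on the boundary between wells. The full proof is in Appendices A.4–A.5. □

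**Remark 5.** In Theorem 4 the target is representable and the empirical restriction is well conditioned at every time. By Corollary 3 the sample is also large enough to learn from. Neither representability nor conditioning detects this failure.

## 5 Related Work

**Modular addition.** Power et al. (2022) observed that generalisation slows as the training set shrinks. Mohamadi et al. (2024) separate the sample complexities of the kernel and rich regimes. He et al. (2026) analyse frequency selection by gradient flow on the full table. Kumar and Sankaranarayanan (2026) treat random splits from constructed initialisations. The closest work is Anonymous (2027), from which we take the model, the coherences and the use of the Möbius reduction of Watanabe and Strogatz (1994) and Ott and Antonsen (2008). We add the sampled dynamics, from random initialisation to infinite time, on both sides of a threshold.

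**Faster learning from less data.** Liu et al. (2026) identify sampling bias as a source of acceleration. They prove an upper bound for a quadratic neuron under correlation loss, with a second phase that uses population gradients. The acceleration in Theorem 2 is an instance of their principle. Here we obtain the exact time on one fixed sample, and the exact exponent at which acceleration gives way to failure.

**Thresholds and methods.** Exponents set by a ratio of growth rates occur in multi-spiked PCA (Ben Arous et al., 2024). Gradient descent solves rank-one completion from a near-linear sample under small initialisation (Kim and Chung, 2023), which agrees with Corollary 3. Lemma A.1 is a standard tree count (Bayati et al., 2015), and Lemma A.2 is an expansion of Chen–Fliess type.

## 6 Discussion

Just above the threshold, acquisition takes time close to $p^{\nu_k}$, against order $p^2$ on the full table. For $k\ge4$ sampling also moves the winner from the centre to the edge, so the amount of data changes which embedding is learned.

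The theorems are asymptotic, and we report no experiments. They do not cover $\nu=\nu_k$, a constant training fraction, free embedding moduli or adaptive optimisers.

## A Proofs

### A.1 Conventions

Write $f\prec g$ if, for every $\varepsilon>0$, $|f|\le p^\varepsilon g$ outside an event of probability smaller than any power of $p$. Such bounds extend to polynomially many times and parameters by a union bound. Each statement about rows has a mirror for columns, whose objects carry a prime. A *local average* of a row vector $f$ is an entry of $P^\top f$. We write $\operatorname{avg}f$ for either a local average or $\langle f\rangle$.

Besides the inequalities of Hoeffding and Bernstein, we use these standard facts.

- $\|X\|_{\rm op}\le C$ outside an event of probability $2pe^{-cD}$ (Bandeira and van Handel, 2016). Also $P1=1+O_\prec(\sigma)$.
- A quadratic form in bounded, centred, independent variables differs from its mean by $O_\prec$ of its Frobenius norm (Hanson–Wright).
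- A planar variable with characteristic function $\varphi$ gives a disc of radius $r$ mass at most $Cr^2\int_{|\xi|\le1/r}|\varphi|$ (Esseen).
- An analytic gradient flow confined to a compact set converges (Łojasiewicz). For almost every start, the Hessian at the limit is positive semidefinite (centre-stable manifold theorem).

Fix $j_0$ with $\sigma^{j_0}\sqrt p\le1$. Splitting off the mean at each factor shows that an alternating product of $j_0$ factors satisfies
$$\|PP^\top P\cdots f\|_\infty\le C\|f\|.\tag{2}$$

### A.2 Expanding the flow in the initial data

A *row word* is a vector $u^je^{in\theta}\prod_{i=1}^rXF_i$, where $j,n\in\mathbb Z$, $r\ge0$, and the $F_i$ are column words. Column words use $u',\psi,X^\top$ instead. The *charge* $q(F)=(q_u,q_{u'},q_\theta,q_\psi)$ lists the total exponents of $u,u',e^{i\theta},e^{i\psi}$.

**Lemma A.1.** *At time $0$, each fixed word satisfies $\|F\|_\infty\prec1$ and $\langle F\rangle-\mathbb E\langle F\rangle\prec p^{-1/2}$. The mean is bounded, and it vanishes if $q(F)\ne0$.*

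*Proof.* A word is a sum over labellings of a tree, with a factor $X_{ab}$ on each edge. We have $\mathbb EX_{ab}=0$ and $\mathbb E|X_{ab}|^j\le C/p$ for $j\ge2$. The labellings whose image has $v$ vertices and $e$ edges therefore contribute $O(p^{v-e})$ to a moment, and $v-e$ is at most the number of components.

In $\mathbb E|F_a|^{2n}$ the image is connected and its root is fixed, so the moment is $O(1)$. In $\mathbb E|\langle F\rangle-\mathbb E\langle F\rangle|^{2n}$, each of the $2n$ trees must meet another. There are then at most $n$ components, and the moment is $O(p^{-2n}p^n)$.

Finally, the law is invariant under cyclic shifts of rows or columns and under common rotations of $\theta$ or $\psi$. If $q(F)\neq0$, one of these multiplies $\langle F\rangle$ by a phase different from $1$. □

Write (1) and its mirror as $\dot\Theta=\sum_j\kappa_j(\tau)F_j(\Theta)$, expanding $P$ in the Gram force. The $\kappa_j$ are scalars and each $F_j$ is a word with at most one factor $X$. Let $K=\int_0^\tau\sum_j|\kappa_j|$. For a subgroup $\Gamma\subset\mathbb Z^4$, let $K_\Gamma$ be the part of $K$ with $q(F_j)\notin\Gamma$.

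**Lemma A.2.** *Fix $\delta>0$. While $K\le p^{-\delta}$, each fixed word satisfies $\langle F(\tau)\rangle-\mathbb E\langle F(0)\rangle\prec p^{-1/2}+K$. If $q(F)\notin\Gamma$, then $\langle F(\tau)\rangle\prec p^{-1/2}+K_\Gamma$.*

*Proof.* Treat the $\kappa_j$ as given functions. We claim that, for each $n$, $\Theta(\tau)-\Theta(0)$ is a finite combination of initial words plus a remainder of norm $\prec p^{-n\delta}$. Each term belongs to a nonempty list $j_1,\dots,j_r$. Its charge is $\sum_iq(F_{j_i})$ and its coefficient is at most $C\prod_i\int|\kappa_{j_i}|$.

For $n=1$ take the empty combination. For the inductive step, insert the combination into each $F_j$ and Taylor expand the exponentials. The combination has sup norm $\prec p^{-\delta}$ by Lemma A.1, so a finite order leaves an error below any prescribed power of $p$. The words at this approximate state still have sup norm $\prec1$. Since $\|X\|_{\rm op}\le C$, restoring the remainder changes $F_j$ by $O_\prec(p^{-n\delta})$ in norm. Integration against $\kappa_j$ proves the claim for $n+1$.

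Expand $F(\tau)$ in the same way with $n$ large, and apply Lemma A.1. If $q(F)\notin\Gamma$, every term of charge zero contains a force whose charge is outside $\Gamma$. □

**The initial event.** Given $S$ and $\psi(0)$, the variables $w_1(0),\dots,w_k(0)$ are sums of independent centred terms. They are uncorrelated with each other and with their conjugates, and have variances $(1+o(1))/p$. Since $z_l(0)=w_l(0)+o(p^{-1/2})$, the $\sqrt p\,z_l(0)$ converge to independent standard complex Gaussians. This gives the law of $\zeta$.

The central limit theorem also applies to $z_0$ and to each interior pair $(A_l,B_l)$. At an arbitrarily small cost in probability we may therefore assume the following at time $0$, with fixed constants. All $|z_l|$ are of order $p^{-1/2}$. So are $|A_l|$, $|B_l|$ and $\big|l'|A_l|-l|B_l|\big|$ for interior $l$. If $k>2$, then $|z_{\ell'}|\le(1-2\gamma)|z_\ell|$ for some $\gamma>0$.

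### A.3 Theorem 2

Choose $\eta=p^{-\delta}$ with $\delta>0$ so small that
$$\sigma+\rho+p^{-k^2(\nu-\nu_k)/(2\lambda)}\le\eta^6.$$
Put $R_l^2=l'^2|A_l|^2+l^2|B_l|^2$. Let $Z$ and $R$ be the running maxima of $|z_l|$ and $R_l$ over interior $l$. Let $Y$ be the running maximum of $|z_0|,|z_k|$.

**Step 1: the reduced system.** Let $\tau_2$ be the first time that $R=\eta$ or that one of the following bounds becomes an equality:
$$\tau\le\log p,\quad\int_0^\tau\!\sqrt DZ\le\log^2p,\quad R\le Z\log p,\quad Y\le\eta^{3/2},\quad K\le\sqrt\eta,\quad\max_{0<l<k}|c_l|\le2Z.\tag{3}$$
Until then, Lemma A.2 gives $M=I+o(1)$, $|c|\le C(Y+Z)$ and $Z\le1+\sqrt DR^2$. Consequently
$$\int|c|\prec\eta^{3/2},\qquad\int|c|^2\prec\eta^2,\qquad\int\sqrt DZR\prec R.$$
So $K\prec\eta$. The signal forces contribute $O_\prec(R)$ to $K$, and all forces containing an interior coefficient together contribute $O_\prec(Z)$. By Lemma A.2, the average of a word is

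- $\prec\eta$ if its charge is nonzero;
- $\prec R$ if $q_u\ne q_{u'}$;
- $\prec\min(\eta,Z)$ if $q_\theta$ or $q_\psi$ is not divisible by $k$.

In particular $Z\prec\eta+\sqrt DR^2$. From $c-z=(I-M)c$ we get $c_l=z_l+O_\prec(\eta Z)$ for interior $l$. Thus the last two bounds in (3) stay strict.

Insert (1) into
$$\dot w_l=-il\langle g_l\dot\theta\rangle-il'\langle g'_l\dot\psi\rangle,\qquad\dot A_l=-il\langle\alpha_l\dot\theta\rangle.$$
The main terms come from $\langle|g_l|^2\rangle=1+O_\prec(\eta)$ and $|\alpha_l|=1$. For interior $l$, the other noise, signal and Gram terms in $\dot w_l$ are respectively $\prec\eta Z$, $\prec\sqrt DZR^2$ and $\prec|c|Z$. In $\dot A_l$ they are $\prec|c|R$, $\prec\eta\sqrt DZR$ and $\prec|c|^2R$. Using $R\prec Z$, we obtain
$$\dot z_l=(\lambda_l+DR_l^2)z_l+O_\prec\big(\eta Z(1+DR^2)\big),\tag{4}$$
$$\dot A_l=l^2\sqrt D\,z_l\bar B_l+O_\prec\big(\eta R(1+\sqrt DZ)\big),\tag{5}$$
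and the mirror of (5) for $B_l$. For the end channels the same computation gives
$$\dot Y\le k^2Y+O_\prec(\eta Y+Z+\sqrt DZR^2).\tag{6}$$

**Step 2: linear growth.** Let $\tau_1$ be the first time that $R=\sigma/\log p$, and work before $\min(\tau_1,\tau_2)$. Here $\int DR^2=o(1)$, so (4) gives
$$z_l=z_l(0)\exp\Big(\lambda_l\tau+\int DR_l^2\Big)+O_\prec(\eta p^{-1/2}e^{\lambda\tau}).$$
Hence $Z\asymp|z_\ell|$, and $\arg z_\ell$ moves by $O_\prec(\eta)$. Define
$$J=(k-1)\sqrt D\int_0^\tau|z_\ell|,\qquad U_\pm=\ell'A_\ell\pm e^{i\arg z_\ell(0)}\ell\bar B_\ell.$$
By (5),
$$\dot U_\pm=\pm\dot JU_\pm+O_\prec(\eta R(1+\dot J)),\qquad\dot R_l\le ll'\sqrt D|z_l|R_l+O_\prec(\eta R(1+\dot J)).\tag{7}$$
For interior $l\ne\ell$ we have $ll'\sqrt D|z_l|\le(1-\gamma)\dot J+O(\sqrt\rho)$. This follows from the initial event when $l=\ell'$, and from $\lambda_l<\lambda$ otherwise. Grönwall's inequality now gives
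$$R\asymp|U_+|\asymp p^{-1/2}e^J,\qquad|U_-|+R_l\prec(\eta+e^{-\gamma J})R\quad(l\ne\ell).$$
Also $R\le CZ$. Indeed $J\le C$ while $Z\le\sigma$, and afterwards $R\le\sigma\le Z$. The level $R=\sigma/\log p$ corresponds to $J=(1+o(1))\Lambda$, and so to
$$\tau_1=t_*/N+o(1).$$
By (6), $Y\prec p^{-1/2}e^{k^2\tau}\prec p^{-k^2(\nu-\nu_k)/(2\lambda)}\le\eta^6$ up to this time. All bounds in (3) stay strict, and therefore $\tau_1<\tau_2$.

**Step 3: blow-up.** Continue while $|U_-|\le|U_+|$, and while $R_l\le R_\ell$ and $ll'|z_l|\le(k-1)|z_\ell|$ for interior $l\neq\ell$. By (4), $|z_\ell|$ increases and $\int(1+DR^2)\le C\log p$. So $\arg z_\ell$ still moves by $O_\prec(\eta)$, (7) persists, and $J\le C\log p$.

By (4) and (7), the ratios $|z_l/z_\ell|$, $R_l/|U_+|$ and $|U_-/U_+|$ can increase only through error terms, whose integrals are $O_\prec(\eta)$. The three conditions therefore persist, and the last two ratios remain $o(1)$.

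Since $d|z_\ell|/dJ\ge c\sqrt DR^2$ and $R\asymp p^{-1/2}e^J$, we have $\dot J\ge c(\log p+DR^2)$. This gives $R\le CZ$ and
$$\tau_2-\tau_1=\int dJ/\dot J=O(\log\log p/\log p).$$
Equation (6) gives $Y\prec\eta^2$. So (3) stays strict and $R(\tau_2)=\eta$. At that time $|A_\ell|\asymp|B_\ell|\asymp\eta$. Up to then $\sigma|c|=o(1)$, which proves (i).

**Step 4: synchronisation.** Write $A=A_\ell$, $B=B_\ell$ and $\kappa=\sqrt Dc_\ell\bar B$. Let $f$ collect all forces except the signal force of channel $\ell$. Put
$$e=\eta^2+\int_0^\tau\|f\|,\qquad Q=\int_0^\tau(|\kappa|+|\kappa'|).$$
Then $Q(\tau_2)\prec\eta$. Also $e(\tau_2)=o(\eta)$: Step 1 bounds the noise and Gram forces, and the other signal forces contribute $O_\prec(\sigma)+o(1)\int R\,dJ$.

Let $\check\theta$ start at $\theta(0)$ and solve $\dot{\check\theta}=2\ell\,\Im(\bar\kappa ue^{-i\ell\check\theta})$, with the actual function $\kappa$. While $Q\le Q_0$, for any fixed $Q_0$, we have $\|\theta-\check\theta\|\le Ce$. The variable $\check\alpha=ue^{-i\ell\check\theta}$ solves $\dot{\check\alpha}=\ell^2(\kappa-\bar\kappa\check\alpha^2)$. It is thus the image of $\alpha_\ell(0)$ under a disc automorphism $\mathcal M$. Moreover $\check\theta-\theta(0)$ is a function of $\alpha_\ell(0)$ with bounded derivatives.

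A Fourier expansion in $\alpha_\ell(0)$ and Hoeffding's inequality now evaluate $\langle u^je^{-in\check\theta}\rangle$ for $j\ge0$. Up to $O_\prec(p^{-1/2})$ it is $\mathcal M(0)^j$ if $n=j\ell$, and zero otherwise. Hence the other coherences, the moments $\langle e^{in\theta}\rangle$ for $1\le n\le k$, and $\langle\alpha_\ell^2\rangle-A^2$ are all $O(e)$. Since $\sigma\le e^3$, it follows that
$$M=I+O(e^2),\qquad\sigma c_l=\mathbf 1_{l=\ell}AB+O(e^2),\qquad\dot e\le CDe^3.$$
While $e=o(\eta)$ and $|A|,|B|\ge c\eta$, this gives
$$\dot A=\ell^2DA|B|^2\big(1-|A|^2+o(1)\big)$$
and its mirror. Both moduli therefore pass $1-\varepsilon$ within time $C/(D\eta^2)=o(1)$. In that time $e$ grows by only $Ce^3/\eta^2=o(e)$.

It remains to bound $Q$. While $|A|\le1-\varepsilon$ we have $|\kappa|\le(C/\varepsilon)\,d|A|/d\tau$. Afterwards $|\kappa|\le3|\kappa'|\le(C/\varepsilon)\,d|B|/d\tau$. So $Q\le C/\varepsilon$ independently of $Q_0$, which closes the argument. At the end of this step $L_G\le4\varepsilon+o(1)$.

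**Step 5: persistence.** There are $\varepsilon_0,c_0>0$ such that $|A|\ge1-\varepsilon_0$ forces the Gram matrix of $1,e^{i\theta},\dots,e^{ik\theta}$ to be at least $c_0I$. Otherwise, some weak limit of the empirical laws of $\theta$ would have $\ell\theta$ uniform and yet be supported on the zeros of a nonzero polynomial.

Suppose $|A|,|B|\ge1-\varepsilon_0$. The Schur product theorem gives $M\succeq cI$, so $\sigma c$ is bounded and $|L_S-L_G|\le C\sigma$. As $L_S$ decreases, $L_G\le5\varepsilon$. The matrix $\hat y/p$ is then within $\sqrt{5\varepsilon}$ of rank one. Its second singular value bounds all but the largest of the $\sigma|c_l|$ by $C\sqrt\varepsilon$. By continuity the largest remains $c_\ell$, and hence $|AB|\ge1-C\varepsilon$. For $\varepsilon\ll\varepsilon_0$ this persists forever. Renaming $\varepsilon$ proves (ii).

**Step 6: exact recovery.** The flow converges, almost surely to a second-order critical point. Rotate the phases so that $A,B>0$. Write $\theta=\theta^*+\xi$ with $e^{i\ell\theta^*}=u$ and $|\ell\xi|\le\pi$, and likewise $\psi=\psi^*+\xi'$. Put $d_l=\sigma c_l-\mathbf 1_{l=\ell}$. By Step 5, $\mathcal N=\|\xi\|+\|\xi'\|+|d|\le C\sqrt\varepsilon$.

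As a function of $\theta_a$ alone, $pL_S$ is within $C(\sqrt\varepsilon+(P|\xi'|)_a)$ of $2-2\cos\ell\xi_a$ in $C^2$. The first- and second-order conditions give $|\xi|\le C(\sqrt\varepsilon+P|\xi'|)$. Iterating and using (2) yields $\|\xi\|_\infty+\|\xi'\|_\infty\le C\sqrt\varepsilon$.

Rotate again to make $\xi,\xi'$ centred. Both $\bar T\hat y-1$ and its derivative in the direction $(\xi,\xi',d)$ equal
$$\mathcal L_{ab}=i\ell\xi_a+i\ell'\xi'_b+\sum_ld_le^{i(l-\ell)(\theta^*_a-\psi^*_b)}$$
up to $C\sqrt\varepsilon(|\xi_a|+|\xi'_b|+|d|)$. Criticality therefore bounds the empirical norm of $\mathcal L$ by $C\sqrt\varepsilon\,\mathcal N$.

Its population norm is at least $c\mathcal N$. Indeed, by the Gram bound of Step 5 its doubly centred part controls the $d_l$ with $l\ne\ell$, and the remaining three terms are orthogonal. The two squared norms differ by $o(\mathcal N^2)$, since $P1=1+o(1)$ and $\|X\|_{\rm op}\le C$. For small $\varepsilon$ we conclude that $\mathcal N=0$. □

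### A.4 A reference trajectory for the trap

Now $\nu<\nu_k\le3/2$. Choose $\eta=p^{-\delta}$ with
$$\sigma+D^2/p\le\eta^{20},\qquad p^{-(\nu_k-1)/2}\le\sigma\eta.$$
In the bipartite graph $S$, two distinct vertices have $O_\prec(1)$ common neighbours.

Put $x=k\theta$, $y=k\psi$, $h_a=\sigma\sum_bS_{ab}T_{ab}$ and $H=|h|$, so that $g_k=he^{-ix}$. The $h_a$ are independent and identically distributed. Their law is invariant under multiplication by $\omega$ and tends to the standard complex Gaussian. For that Gaussian,
$$\mathbb EH=\mu:=\sqrt\pi/2,\qquad\mathbb EH^{-1}=2\mu.$$
Bernstein's inequality gives $H\le L:=(\log p)^{2/3}$.

The characteristic function of $h_a$ is at most $e^{-c|\xi|^2}$ for $|\xi|\le1/\sigma$. Conditioning on one column moves each $h_a$ by at most $\sigma$. The inequalities of Esseen and Bernstein therefore give
$$\operatorname{avg}\mathbf 1_{H\le r}\le Cr^2\quad(r\ge\sigma^{2/3}),\qquad\operatorname{avg}H^2\le C.\tag{8}$$
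Call a vertex *regular* if $H\ge\sigma^{2/3}$. The others have weight $O(\sigma^{4/3})=o(\sigma\eta)$ in every average.

**Lemma A.3.** *Let $dx/ds=-2H\sin x+f(s,x)$, with $x(0)$ uniform, $f$ $2\pi$-periodic in $x$, and $|f|,|\partial_xf|\le H/10$. Let $x^\pm$ have the same start and an additional force $\pm F(s)$, where $0\le F\le H/10$. Then $\Pr(\cos x(s)<\frac12)\le Ce^{-Hs/2}$, and for every event $\mathcal B$,*
$$\mathbb E\big[(x^+-x^-)(s)\mathbf 1_{\mathcal B}\big]\le C\int_0^sF(r)\big(\Pr(\mathcal B)e^{-H(s-r)/2}+e^{-Hr/2}\big)dr.$$

*Proof.* Consider the flow $\Phi_{r,s}$ with additional force $vF$, for $|v|\le1$. The arc $|x|\le\pi/3$ is forward invariant and contracts at rate at least $H/2$. A trajectory outside it, run backwards, enters $|x-\pi|\le\pi/3$ within time $C/H$ and contracts there. So the density of $x(r)$ outside the first arc is at most $Ce^{-Hr/2}$.

Now $\partial_vx(s)=\int_0^sF(r)\Phi'_{r,s}(x(r))\,dr$. Inside the first arc, $\Phi'_{r,s}\le e^{-H(s-r)/2}$. Outside it, use the density bound and $\int_0^{2\pi}\Phi'_{r,s}=2\pi$. Integrate over $v$. □

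**Construction.** For fixed $V_0,V_0'\asymp p^{-1/2}$, define
$$V=V_0+\mathbb E[H\tanh(Hs)],\qquad\dot s=k^2V,\qquad s(0)=0.$$
Let $\chi$ be a smooth cutoff, equal to $0$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$. Starting from $\Theta(0)$, define $\tilde\Theta$ and then $\hat\Theta$ by
$$\frac{d\tilde x}{ds}=2\Im(he^{-i\tilde x}),\qquad m=P\big(\chi(H')e^{i\tilde y}\big),\qquad\frac{d\hat x}{ds}=2\Im\big((h-V'm)e^{-i\hat x}\big).$$
From here on, $\hat y$ denotes $k\hat\psi$. Given $S$ and $\psi(0)$, the $\hat x_a$ are independent.

Both flows are Möbius flows. By the mean value property, the mean $b$ of $e^{i\hat x_a}$ over $x_a(0)$ solves
$$db/ds=\Omega-\bar\Omega b^2,\qquad\Omega=h-V'm,\qquad b(0)=0.\tag{9}$$
For $\tilde x$ the mean is $G_s(h)=(h/H)\tanh(Hs)$, which satisfies $|\nabla G_s|\le C/H$ and $\mathbb EG_s(h)=0$.

At $\tau=p$ we freeze $V,V',\tilde\Theta$ and the irregular coordinates of $\hat\Theta$. By the contraction in Lemma A.3, the regular coordinates move by $O(1/p)$ afterwards. The comparison solutions used below have converged to this accuracy by $\tau=p^2$. Estimates at fixed times are therefore uniform on $[0,\infty)$.

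They are also uniform over a polynomial grid of values $V_0,V_0'$ and of common rotations of $\theta(0),\psi(0)$. Rotations preserve the law and commute with the flow. We may thus assume that $z_k(0)=V_0+O(p^{-2})$ and $z_0(0)=V_0'+O(p^{-2})$.

**Lemma A.4.** *We have $\|m\|_\infty\prec\sigma$ and $\|Pe^{i\tilde y}-m\|_\infty\prec\sigma\eta$. If $F$ is deterministic and $|\nabla^jF|\prec\eta^{-j}$ for $j\le2$, then $\operatorname{avg}(F(h)m)\prec\sigma\eta^2$.*

*Proof.* Given row $a$, the terms of $m_a$ are independent. Their means are $O(\sigma)$, because the conditioning moves $h'_b$ by at most $\sigma$ and $\mathbb E\min(1,\sigma/H)\le C\sigma$. The terms removed by the cutoff have means $O(\sigma\eta)$ and variances $O(\eta^2)$. Bernstein's inequality gives the first two claims.

For the third, fix a column $b_0$ with neighbourhood $J$, and write $G=\chi G_{s'}$. Replacing each $\chi(H'_b)e^{i\tilde y_b}$ by its mean $G(h'_b)$ costs $O_\prec(\sigma^2)$, by Hoeffding's inequality and the bound on common neighbours.

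Let $h^\circ_b$ be $h'_b$ with the rows of $J$ removed. Among the edges $(a,b)$ with $a\in J$ and $b\ne b_0$, all but $O_\prec(1+D^4/p)$ satisfy $h'_b=h^\circ_b+\sigma T_{ab}$. On the others this identity is wrong by $O_\prec(\sigma)$. Up to $O_\prec(\sigma\eta^2)$, the local average is therefore $D^{-1}\sum_{a\in J}Y_a$, where
$$Y_a=F(h_a)\,\frac1D\sum_{b\ne b_0}S_{ab}\,G(h^\circ_b+\sigma T_{ab}).$$
Given column $b_0$ and the rows outside $J$, the $Y_a$ are independent, and
$$\mathbb EY_a=\frac1p\sum_{b\neq b_0}\mathbb EF(h_a+\sigma T_{ab})\,G(h^\circ_b+\sigma T_{ab})+O_\prec(\rho).$$
Expand to first order in $\sigma$, with error $O_\prec(\sigma^2/\eta^2)$. Only the averages $\langle G(h^\circ)\rangle$, $\langle u'^{\pm1}G(h^\circ)\rangle$ and $\langle u'^{\pm1}\nabla G(h^\circ)\rangle$ appear. Apart from $b_0$, the vectors $h^\circ$ and $h'$ differ on a fraction $O(D^2/p)$ of the columns, by $O_\prec(\sigma)$. With $h'$ in place of $h^\circ$, these averages are centred sums of independent terms, of size $\prec p^{-1/2}/\eta$. Hence $\mathbb EY_a\prec\sigma\eta^2$.

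Bernstein's inequality gives $Y_a\prec\sigma/\eta$, and then bounds the fluctuation of their average by $O_\prec(\sigma^2/\eta)$. The global average follows from $\langle f\rangle=\langle P^\top f\rangle+O(\sigma\|f\|)$. □

Let $\mathcal G$ be generated by $S,e^{ix(0)},e^{iy(0)}$, and let $g^\infty_l$ be $g_l$ evaluated at $\tilde\Theta(p)$.

**Lemma A.5.** *The following hold uniformly in time, for interior $l$ and $0<n<k$.*

- *(i) At $\hat\Theta$: $z_k-V\prec V\sigma\eta$, and each of $\langle e^{ix}\rangle$, $\|Pe^{iy}-m\|_\infty$, $\|M-I\|$ is $\prec\sigma\eta$.*
- *(ii) At $\hat\Theta$: $A_l,w_l,\langle e^{in\theta}\rangle\prec p^{-1/2}$, $\|g_l\|_\infty\prec1$, and $\|X(\hat\beta_l-\tilde\beta_l)\|_\infty+\|Pe^{in\psi}\|_\infty\prec\sqrt\sigma$.*
- *(iii) For each $\mathcal G$-measurable $W\ge0$, $\operatorname{avg}(W|X\tilde\beta_l|^2)\le2\operatorname{avg}W+O_\prec(\sigma\|W\|_\infty)$.*
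- *(iv) Let $F_1,F_2$ be among $1,h/H,g_l^\infty$ and their conjugates. For each deterministic $\phi\prec1$, $\langle\phi(H)F_1\bar F_2\rangle=\mathbf 1_{F_1=F_2}\langle\phi(H)\rangle+O_\prec(\sigma)$.*

*Proof.* By Lemma A.3, a regular vertex has $\mathbb E_{x_a(0)}|\hat x_a-\tilde x_a|\prec\sigma/H_a$. Hence $\operatorname{avg}\min(1,|\hat x-\tilde x|)\prec\sigma$. For $W\in\{1,\bar h\}$ we claim
$$\operatorname{avg}\big(W(e^{i\hat x}-e^{i\tilde x})\big)\prec V\sigma\eta.\tag{10}$$
Given $S,\psi(0)$, the fluctuation is $\prec\sigma^{3/2}$. By (8), vertices with $H\le2\eta$ contribute $O_\prec(\sigma\eta)$ to the mean. For $H\ge\eta$, linearising (9) gives
$$b-G_s(h)=-\int_0^s\frac{\cosh^2Hr}{\cosh^2Hs}\,V'\big(m-\bar m\,G_r(h)^2\big)dr+O_\prec(\sigma^2/\eta^3).$$
After multiplication by $\chi W$, the coefficients of $m$ and $\bar m$ are $e^{-\eta(s-r)}$ times functions admissible in Lemma A.4. Integration gives $O_\prec(\sigma\eta)$. When $s\le1$ we have $|\hat x-\tilde x|\prec s\sigma$, and each bound gains a factor $s\le CV$. This proves (10).

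At $\tilde\Theta$, the averages $\langle e^{ix}\rangle$ and $z_k-z_k(0)$ are sums of independent terms with means $0$ and $V-V_0$. Their fluctuations are $\prec p^{-1/2}$ and $\prec Vp^{-1/2}$. With (10) and Lemma A.4 this proves (i), except for $M$. Lemma A.4 also gives $M_{k0}=\langle\chi\overline{G_s(h)}\,m\rangle+O_\prec(\sigma\eta)\prec\sigma\eta$.

The displacements of both references are $\mathcal G$-measurable. Given $\mathcal G$, the variables $e^{i\hat\theta_a},e^{i\hat\psi_b}$ are thus independent and uniform on cosets of the $k$th roots of unity, and likewise for $\tilde\Theta$. Their powers of order $0<n<k$ are centred. Hoeffding's inequality gives (ii) and the other off-diagonal entries of $M$. The diagonal is $1+O_\prec(N^{-1/2})$.

In (iii) and (iv), the quadratic forms in these variables have Frobenius norm $\prec\sigma$ times the largest weight, by the bound on common neighbours. Their conditional means are as stated, except possibly for the product $g^\infty_lg^\infty_{l'}$. There the mean is $\prec\|P(u'^2e^{-i\tilde y})\|+\rho\prec\sigma$, since $\langle u'^2e^{-i\tilde y}\rangle\prec p^{-1/2}$. The remaining cases are sums of independent centred terms. □

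### A.5 Theorem 4

Let $s_0$ be a large constant, and let $\tau_0$ be the time at which $\min(s,s')=s_0$.

**Step 1: up to saturation.** On $[0,\tau_0]$ we have $V\asymp V'\asymp p^{-1/2}e^{k^2\tau}$. Put
$$\xi=\Theta-\hat\Theta,\qquad e=\|\xi\|,\qquad\delta c=c-(V',0,\dots,0,V),\qquad\epsilon_1=\sigma\eta V^{\lambda/k^2}.$$
Our choice of $\eta$ and the bound $\lambda\ge k^2/2$ give
$$p^{-1/2}e^{\lambda\tau}\le C\epsilon_1\le C\sigma\eta\sqrt V.$$
The first inequality is where the threshold enters.

Work while $e+|\delta c|\le\sigma\sqrt{\eta V}$. A product of two of $e,|\delta c|,p^{-1/2}$ is then $O(\sigma\eta V)$, even after multiplication by $\sqrt D$. This covers all signal terms. We also have $\|M-M(\hat\Theta)\|\le Ce$ and $\|M(\hat\Theta)-I\|\prec\min(\sigma\eta,V)$. Since $|\hat\theta-\theta(0)|\le C(1+H)V$, Lemma A.1 gives $\|g_l-g_l(0)\|\le CV+O_\prec(e)$.

Define $\Delta_l=-il\langle g_l(0)\xi_\theta\rangle-il'\langle g'_l(0)\xi_\psi\rangle$. Lemma A.5 and (1) give
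$$\delta c_l=\Delta_l+O(Ve)+O_\prec(\sigma\eta V+p^{-1/2}\mathbf 1_{0<l<k}),$$
$$\dot\xi_\theta=\sum_l2l\,\Im\big(\overline{\delta c_l}\,g_l(0)\big)+O(LVe)+O_\prec(\sigma\eta V),$$
the second in norm. By Lemma A.1,
$$\dot\Delta_l=\lambda_l\Delta_l+O(LVe)+O_\prec(\sigma\eta V+p^{-1/2}\mathbf 1_{0<l<k}).$$
Let $E$ be the running maximum of $e/\epsilon_1$. Since $V\epsilon_1$ grows at a rate above $k^2$, variation of constants gives $|\Delta_l|\le(O_\prec(1)+CLVE)\epsilon_1$. Integrating $\dot\xi$ gives
$$E\le O_\prec(1)+CL\int_0^\tau VE.$$
As $\int V\le C$ and $L=o(\log p)$, we obtain $E\prec1$. Thus $e+|\delta c|\prec\epsilon_1$, and the working assumption persists.

While $\|\xi\|_\infty\le\sigma$, Lemma A.5(ii) gives $\|g_l\|_\infty\prec1$. Then (1) gives $\|\dot\xi\|_\infty\le CLV\|\xi\|_\infty+O_\prec(\epsilon_1)$. Therefore
$$\|\Theta-\hat\Theta\|_\infty\prec\sigma\eta\qquad\text{on }[0,\tau_0].\tag{11}$$

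**Step 2: the bounds to be propagated.** After $\tau_0$, add $2k^2\mu\,\Im z_k$ to every $\dot x_a$ and $2k^2\mu\,\Im z_0$ to every $\dot y_b$. This only passes to a rotating frame, so the output is unchanged. From now on let
$$\xi=x-\hat x,\qquad d=\min(1,|\xi|),\qquad\epsilon=\sigma\sqrt\eta.$$
We show that, with $l$ interior, the bounds
$$|z_k-V|,\ |\langle e^{ix}\rangle|,\ |w_l|\le\epsilon,\qquad\|P^\top d\|_\infty\le C_*\epsilon\tag{12}$$
and their mirrors hold forever. They hold strictly at $\tau_0$ by (11). We assume them up to some time and improve each one. The constants are chosen in the order $C_*$, then a small $H_0$, then $s_0$.

By (12) and Lemma A.5, we have $\|d\|=O(\sqrt\epsilon)$, $A_l=O(\epsilon)$, $M=I+o(\epsilon)$ and $c_l=w_l+o(\epsilon)$. Moreover $\|X(\beta_l-\hat\beta_l)\|_\infty=O(\epsilon/\sigma)=o(1)$. The signal forces, and the Gram forces with an interior coefficient, are uniformly $o(\epsilon)$.

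Put $n=\sigma X(e^{iy}-e^{i\hat y})$. Then
$$\|n\|=o(\epsilon),\qquad|n|\le2\epsilon+2Pd'.\tag{13}$$
By (1), $x$ solves the equation of $\hat x$ with the additional force
$$f=2k^2\Big\{\Im\big[\big((\bar z_k-V)h-VV'(\langle e^{iy}\rangle+n)\big)e^{-ix}\big]+\mu\,\Im z_k+\sum_{0<l<k}\frac lk\Im(\bar w_lg_l)\Big\}+o(\epsilon).\tag{14}$$
Let $\Gamma=1+H+\sum_{0<l<k}|X\tilde\beta_l|$, which does not depend on $\theta(0)$. Then
$$|f|\le C(\epsilon\Gamma+|n|)\le F:=C(1+C_*)\epsilon\Gamma,$$
with $C$ independent of $C_*,H_0,s_0$.

**Step 3: weak and unsettled phases.** Call $a$ *good* if $H_a\ge H_0$ and $\hat x_a(\tau_0)$ is within $1/s_0$ of $\arg h_a$ modulo $2\pi$. Call the other regular vertices *bad*. By Lemma A.3, given $S,\psi(0)$, a vertex is bad with probability at most $\pi(H)=\mathbf 1_{H<H_0}+o_{s_0}(1)$.

Let $x^\pm$ solve the reference equation with the force $\pm F$ switched on at $\tau_0-1$. At $\tau_0$ they differ from $\hat x$ by at least $c\epsilon e^{-CL}$, which exceeds (11). By comparison, both $x$ and $\hat x$ stay between $x^-$ and $x^+$.

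The pairs $x_a^\pm$ are independent given $S,\psi(0)$. Bernstein's inequality places $\operatorname{avg}(\mathbf 1_{\rm bad}\Gamma\min(1,x^+-x^-))$ within $o(\epsilon)$ of its conditional mean. Bound that mean by Lemma A.3, use $2\Gamma(s)\Gamma(r)\le\Gamma(s)^2+\Gamma(r)^2$, and apply Lemma A.5(iii). The error there integrates to $O_\prec(\sigma^{1/3})$. We obtain
$$\operatorname{avg}(\mathbf 1_{\rm bad}\Gamma d)\le C(1+C_*)\,\epsilon\operatorname{avg}\Big[\mathbf 1_{\rm reg}\frac{1+H^2}H\big(\pi(H)+e^{-Hs_0/4}\big)\Big]+o(\epsilon).$$
By (8), the last average is at most $CH_0+o_{s_0}(1)$. So, for any prescribed $\varepsilon>0$, we can arrange
$$\operatorname{avg}(\mathbf 1_{\text{not good}}\,\Gamma d)\le\varepsilon\epsilon.\tag{15}$$

**Step 4: local averages.** Good phases stay in their contracting arcs. For them $|\xi|\le o(\epsilon)+\mathcal R|f|$, where
$$\mathcal Rf(\tau)=\mathbf 1_{H\ge H_0}\int_{\tau_0}^\tau e^{-cH(\tau-r)}f(r)\,dr.$$
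By (8) and Lemma A.5(iii), $\operatorname{avg}\mathcal R\Gamma\le C$ independently of $H_0$. With (13) and (15) this gives
$$P^\top d\le C\epsilon+CP^\top\mathcal R|n|,\qquad|n|\le C\epsilon+CP\mathcal R'|n'|.$$
Iterate the second inequality $j_0$ times. In the final term, bound each kernel by $e^{-cH_0(\tau-r)}$ and apply (2). Since $\|n\|=o(\epsilon)$, that term is $o(\epsilon)$. Hence $P^\top d\le C_1\epsilon$, with $C_1$ independent of $C_*$. Take $C_*=2C_1$.

**Step 5: the three gains.** For $\tau\ge\tau_0$ we have $V=\mu+o_{s_0}(1)$. Lemma A.5(ii) and (iii) give $\|g_l-g^\infty_l\|=o_{s_0}(1)$. Linearise (14) on the good vertices. Up to an error of norm $o_{s_0}(1)\epsilon$,
$$\xi(\tau)=2k^2\int_{\tau_0}^\tau e^{-2k^2\mu H(\tau-r)}\Big[(\mu-H)\Im z_k-\mu^2\,\Im\Big(\frac{\bar h}H\langle e^{iy}\rangle\Big)+\sum_{0<l<k}\frac lk\Im(\bar w_lg^\infty_l)\Big]dr.$$
By (15) and Lemma A.5, the following hold up to $O(\varepsilon\epsilon)$, with $\xi$ set to zero off the good vertices:
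$$z_k-V=-i\langle H\xi\rangle,\qquad\langle e^{ix}\rangle=i\Big\langle\frac hH\xi\Big\rangle,\qquad w_l=-\frac ik\big(l\langle g^\infty_l\xi\rangle+l'\langle g'^\infty_l\xi'\rangle\big).$$
In the last formula, the omitted bilinear term is at most $C\langle d\rangle\|X(\beta_l-\hat\beta_l)\|_\infty=o(\epsilon)$.

Substitute the integral. Its kernel has mass $1/(\mu H)$. Replacing "good" by $H\ge H_0$ costs $o_{s_0}(1)\epsilon$, and Lemma A.5(iv) then removes all cross terms. The three quantities are bounded by $\epsilon$ times, respectively,
$$\frac{\mathbb E|H-\mu|}\mu\le\sqrt{\frac4\pi-1},\qquad\frac\mu2\,\mathbb EH^{-1}=\frac\pi4,\qquad\frac{\lambda_l}{k^2}\cdot\frac{\mathbb EH^{-1}}{2\mu}=\frac{\lambda_l}{k^2},$$
plus $O(\varepsilon\epsilon)$, with expectations under the Gaussian limit. All three numbers are below $1$. For small $\varepsilon$, the bounds (12) improve strictly and so hold for all time.

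**Step 6: the losses.** At every time $M=I+o(1)$, the interior $c_l,A_l,B_l$ are $O(\epsilon)$, and $A_0=B_k=0$. The population Gram matrix is also $I+o(1)$, and $\sum S_{ab}/N=1+o(\sigma^2)$. Expanding the squares gives
$$L_S=1-\sigma^2\big(V^2+V'^2+o(1)\big),\qquad L_G=1+\sigma^2\big(V^2+V'^2+o(1)\big).$$
The original flow converges by Łojasiewicz's theorem. At large times $V^2+V'^2=2\mu^2+o(1)=\pi/2+o(1)$, and $\sigma^2=p/N$. □
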